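# A SHORT PROOF FOR THE AVERAGE SENSITIVITY OF DECISION TREE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Hara and Yoshida (2023) states that a decision tree of depth $B$ can be learned from $n$ data points with approximation ratio $(1-\epsilon)^B$ and average sensitivity $O(B2^B\log|\Omega|/(\epsilon n))$, where $\Omega$ is the set of decision rules. We give a short, self-contained proof. Each node is filled by a lottery in which deleting a data point can only remove tickets. Accuracy then follows from Jensen's inequality, and stability from a union bound. The same argument proves their stronger theorem for shared random bits. It also closes a gap at the leaves in the original proof. The implied constant depends on the number of labels, and we show that this is true of every algorithm.

## 1 INTRODUCTION

A decision tree is often learned so that a person can read it, and its structure should therefore not hinge on a single training point. Hara & Yoshida (2023) formalized this requirement through *average sensitivity*, the expected change in the tree when a random training point is deleted. Their Theorem 4.1 states that low average sensitivity is compatible with nearly optimal accuracy. Their Theorem 5.1 extends this to two runs that share their random bits.

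Their algorithm selects a rule with probability proportional to $\exp(\lambda\cdot\text{score})$, where $\lambda$ is inversely proportional to the optimal score. A deletion therefore changes the scores, the parameter $\lambda$, and the normalizing constant together. Most of their proof estimates the resulting total variation distance. A recursion on earth mover's distances then passes from rules to trees, and a second algorithm, based on rejection sampling, handles shared random bits.

In this study, we avoid all of these steps. A candidate with score $f$ receives $f^k$ lottery tickets, named by the $k$-tuples of integers from $1$ to $f$, where $k$ does not depend on the data. A deletion never creates a ticket, so the outcome changes only if the winning ticket disappears. At most $f$ deletions lower the winner's score, and each removes the winning ticket with probability at most $k/f$. Hence, in expectation, at most $k$ deletions change the outcome. Summing over the nodes gives the sensitivity bound.

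Sections 4 and 5 present the algorithm and its guarantees, and Appendices A and B contain the entire proof. Section 6 and Appendix C explain the role of the labels and are not needed for that proof.

## 2 RELATED WORK

**Stable Decision Trees** The closest work is Hara & Yoshida (2023), and we know of no other proof of their theorem. We retain three of their ideas: building the tree from the root while scoring a rule by its best completion, observing that only points correctly classified by an optimal tree can lower the optimum (their Lemma A.3), and charging a changed node the size of its subtree. We assume none of their results.

**Average Sensitivity** The notion is due to Varma & Yoshida (2021). A common tool for bounding it is the exponential mechanism (McSherry & Talwar, 2007), which has been used, for example, for dynamic programming (Kumabe & Yoshida, 2022) and hierarchical clustering (Li et al., 2025).

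**Power Mechanism** Sampling in proportion to a power of the score is the *power mechanism* of Epasto et al. (2020, Section 5.1), who showed that it gives a multiplicative approximation without knowledge of the scale. Our Lemma A.2 is essentially their guarantee, and we include its short proof.

**Consistent Sampling** Selecting the first element of a set under a shared random order is MinHash (Broder, 1997). Representing an integer weight by that many copies is also standard; see Moulton & Jiang (2018) for weighted variants. Our contribution is the observation that MinHash applied to the power mechanism reduces the sensitivity analysis to a direct count (Lemma A.3).

## 3 PRELIMINARIES

We use the setting of Hara & Yoshida (2023).

### 3.1 DECISION TREE

Fix an input space $\mathcal X$ and a finite label set $\mathcal Y$, and let $\Omega$ be a finite set of rules $\omega:\mathcal X\to\{0,1\}$. A *decision tree* is a rooted proper binary tree with a rule at each internal node and a label at each leaf. It maps $x$ to the label of the leaf reached by following the rules. Its *total score* on training data $\mathcal L=((x_1,y_1),\dots,(x_n,y_n))$ is
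$$s(\phi,\mathcal L)=|\{i:\phi(x_i)=y_i\}|.$$

Let $\mathrm{opt}_h(\mathcal L)$ be the largest total score of a tree of depth at most $h$. It is attained by a complete tree of depth $h$, because a leaf can be expanded into a subtree whose leaves all carry its label.

To treat rules and labels together, we call both *symbols* and write $\Sigma_0=\mathcal Y$ and $\Sigma_h=\Omega$ for $h\ge1$. For $a\in\Sigma_h$, let $\mathrm{opt}_{a,h}(\mathcal L)$ be the largest total score of a complete tree of depth $h$ with $a$ at its root. Then $\mathrm{opt}_h(\mathcal L)=\max_a\mathrm{opt}_{a,h}(\mathcal L)$. If $h\geq 1$ and the rule $a$ splits $\mathcal L$ into $\mathcal L_L$ and $\mathcal L_R$, the two subtrees can be optimized separately, so
$$\mathrm{opt}_{a,h}(\mathcal L)=\mathrm{opt}_{h-1}(\mathcal L_L)+\mathrm{opt}_{h-1}(\mathcal L_R).\tag{1}$$

The distance $d_{\mathrm{DT}}(\phi,\phi')$ is defined recursively. If the roots carry different symbols, it is the total number of nodes in the two trees. Otherwise, it is the distance between the left subtrees plus that between the right subtrees, or zero if the roots are leaves.

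### 3.2 AVERAGE SENSITIVITY

Let $\mathcal L^{(i)}$ be $\mathcal L$ without its $i$th point. The *average sensitivity* of a randomized algorithm $A$ on $\mathcal L$ is
$$\frac1n\sum_{i=1}^n d_{\mathrm{EM}}\big(A(\mathcal L),A(\mathcal L^{(i)})\big),\tag{2}$$
where the earth mover's distance $d_{\mathrm{EM}}$ is the minimum of $\mathbf E[d_{\mathrm{DT}}]$ over all couplings of the two output distributions.

## 4 DECISION TREE CONSTRUCTION

In this section, we state the main theorem with explicit constants and describe our algorithm. To exclude degenerate parameters, we assume throughout that $B\ge1$, $0<\epsilon\le1$, and $|\Omega|,|\mathcal Y|\ge2$.

**Theorem 4.1.** *Given training data $\mathcal L$ of size $n$ and parameters $B$ and $\epsilon$, the randomized algorithm LOTTERYDT outputs a decision tree $\phi$ of depth $B$ with*
$$\mathbf E[s(\phi,\mathcal L)]\ge(1-\epsilon)^B\,\mathrm{opt}_B(\mathcal L).$$
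*Its average sensitivity is at most*
$$\frac{16\cdot2^B\,(B\ln|\Omega|+\ln|\mathcal Y|)}{\epsilon n}=O\!\left(\frac{B2^B\log|\Omega|}{\epsilon n}\right).\tag{3}$$

The implied constant in (3) depends only on the fixed label set, and it is absolute whenever $|\mathcal Y|\le|\Omega|^B$. The original statement leaves $\mathcal Y$ implicit, and Section 6 shows that this dependence cannot be removed. As in the original theorem, the algorithm need not be efficient.

For $0\le h\le B$, set
$$k_h=\left\lceil\frac{2\ln|\Sigma_h|}{\epsilon}\right\rceil\le\frac{4\ln|\Sigma_h|}{\epsilon}.$$
The *tickets* for data $\mathcal S$ at height $h$ are the elements of
$$T_h(\mathcal S)=\big\{(a,j_1,\dots,j_{k_h}) : a\in\Sigma_h,\ \ j_1,\dots,j_{k_h}\in\{1,\dots,\mathrm{opt}_{a,h}(\mathcal S)\}\big\}.$$

The algorithm fills in the complete binary tree of depth $B$, whose root has height $B$ and whose leaves have height $0$. Each node $v$, of height $h$, has its own random table $\pi_v$, which assigns a *priority* to every element of $\Sigma_h\times\mathbb N^{k_h}$. All priorities are independent and uniform on $[0,1]$. We ignore ties, which have probability zero.

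---

**Algorithm 1**

**Procedure** LOTTERY$(\mathcal S,h,\pi_v)$

1. If $T_h(\mathcal S)$ is empty, return a fixed default symbol of $\Sigma_h$.
2. Otherwise, return the symbol on the *winning ticket*, the element of $T_h(\mathcal S)$ with the smallest priority in $\pi_v$.

**Procedure** LOTTERYDT$(\mathcal L,B,\epsilon)$

1. For $h=B,B-1,\dots,0$ and each node $v$ of height $h$:
   - Let $\mathcal L_v$ consist of the points of $\mathcal L$ that the rules above $v$ send to $v$.
   - Place the symbol LOTTERY$(\mathcal L_v,h,\pi_v)$ at $v$.
2. Return the resulting tree.

---

As an illustration, suppose that $k_h=20$ and the winning rule has score $1000$. Its winning ticket bears twenty random numbers between $1$ and $1000$. If a deletion lowers the score to $999$, this ticket wins again unless it bears the number $1000$, which has probability at most $2\%$. The scores of the competing rules play no role, because a deletion gives them no new tickets.

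The bound on (2) depends only on the output distribution. For Theorem 4.1, one may therefore skip listing the tickets and sample $a$ with probability proportional to $\mathrm{opt}_{a,h}(\mathcal S)^{k_h}$.

## 5 EXPECTED DETERMINISTIC AVERAGE SENSITIVITY

Let $A_\pi$ be the deterministic algorithm obtained from LOTTERYDT by fixing the tables $\pi=(\pi_v)_v$. These have countably many entries, so they can be read from one stream of random bits in a way that does not depend on the data. Our proof compares two runs with the same $\pi$, and thus also gives Theorem 5.1 of Hara & Yoshida (2023).

**Theorem 5.1.** *LOTTERYDT has the accuracy stated in Theorem 4.1, and*
$$\mathbf E_\pi\left[\frac1n\sum_{i=1}^n d_{\mathrm{DT}}\big(A_\pi(\mathcal L),A_\pi(\mathcal L^{(i)})\big)\right]\le\frac{16\cdot2^B\,(B\ln|\Omega|+\ln|\mathcal Y|)}{\epsilon n}.$$

Sharing $\pi$ is one particular coupling, so Theorem 5.1 implies Theorem 4.1.

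## 6 THE ROLE OF THE LABELS

The algorithm of Hara & Yoshida (2023) places a most frequent label at each leaf. The last display of their Appendix B accordingly contains an additive term $n$, which contributes $1$ to the average sensitivity but is absent from their theorem. This loss does occur: their algorithm has average sensitivity at least $1/2$ on arbitrarily large inputs (Appendix C). We remove it by holding the lottery at the leaves as well, which accounts for the term $\ln|\mathcal Y|$ in (3). Some such term is necessary.

**Proposition 6.1.** *Let $\mu$ be a positive integer, and let $\mathcal Y$ be a possibly infinite set of at least $700^\mu$ labels. If an algorithm has expected total score at least $\mathrm{opt}_B(\mathcal L)/2$ on every $\mathcal L$, then its average sensitivity is at least $\mu/(4n)$ on some training data of some size $n\ge1$.*

Taking $B=1$, $|\Omega|=2$, and $\epsilon=1/2$ shows that, for any algorithm, the implied constant in (3) must grow at least logarithmically with $|\mathcal Y|$. In particular, the theorem can hold only for finite label sets.

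## 7 CONCLUSION

We proved the average sensitivity theorem for decision trees, together with its version for shared random bits, using a lottery whose ticket set shrinks under deletion. The analysis of the lottery uses only that a deletion lowers a score by zero or one, and that at most $f$ deletions lower a score of value $f$. It therefore applies to other selection problems with such scores. We leave open whether the joint dependence on $B$ and $\epsilon$ in (3) is optimal.

## A ANALYSIS OF LOTTERY

Fix data $\mathcal S$ and a node $v$ of height $h$. Write $k=k_h$ and $f_b=\mathrm{opt}_{b,h}(\mathcal S)$ for $b\in\Sigma_h$, and let $a$ be the output of LOTTERY$(\mathcal S,h,\pi_v)$. Call a point of $\mathcal S$ *pivotal* if deleting it, with $\pi_v$ unchanged, changes the output. Repeated points are counted separately.

**Theorem A.1.** *We have $\mathbf E[f_a]\ge e^{-\epsilon/2}\,\mathrm{opt}_h(\mathcal S)$, and the expected number of pivotal points is at most $k$.*

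Both claims are trivial if $\mathcal S$ is empty. Otherwise, $T_h(\mathcal S)$ is nonempty and the winning ticket is uniformly distributed on it. Since $|\Sigma_h|^{-1/k}\ge e^{-\epsilon/2}$, the following two lemmas prove the theorem.

### A.1 APPROXIMATION GUARANTEE

**Lemma A.2.** $\mathbf E[f_a]\ge|\Sigma_h|^{-1/k}\,\mathrm{opt}_h(\mathcal S)$.

*Proof.* A symbol $b$ holds $f_b^k$ tickets. By Jensen's inequality for the convex function $t\mapsto t^{-k}$,
$$\big(\mathbf E[f_a]\big)^{-k}\le\mathbf E\big[f_a^{-k}\big]=\sum_{b:\,f_b>0}\frac{f_b^k}{|T_h(\mathcal S)|}\,f_b^{-k}\le\frac{|\Sigma_h|}{\mathrm{opt}_h(\mathcal S)^k}.\qquad\square$$

### A.2 AVERAGE SENSITIVITY

**Lemma A.3.** *The expected number of pivotal points is at most $k$.*

*Proof.* A deletion raises no tree's score, so it creates no tickets. Hence a point is pivotal only if its deletion removes the winning ticket $(a,j_1,\dots,j_k)$.

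Condition on $a$, so that $j_1,\dots,j_k$ are uniform on $\{1,\dots,f_a\}$. Fix a tree attaining $\mathrm{opt}_{a,h}(\mathcal S)=f_a$. If we delete a point that this tree misclassifies, it still scores $f_a$ and the ticket survives. If we delete one of the other $f_a$ points, it scores $f_a-1$, and the ticket survives unless some $j_t$ equals $f_a$. That event has probability at most $k/f_a$ by the union bound. The expected number of pivotal points is thus at most $f_a\cdot k/f_a=k$. $\square$

## B ANALYSIS OF LOTTERYDT

We now prove Theorem 5.1, and with it Theorem 4.1.

*Proof of the accuracy claim.* We show by induction on $h$ that, given the data $\mathcal L_v$ reaching a node $v$ of height $h$, the subtree built at $v$ has expected score at least $e^{-(h+1)\epsilon/2}\,\mathrm{opt}_h(\mathcal L_v)$ on $\mathcal L_v$.

For $h=0$, this is Theorem A.1. For $h\ge1$, condition on the rule $a$ placed at $v$. By the induction hypothesis and (1), the expected score is at least $e^{-h\epsilon/2}\,\mathrm{opt}_{a,h}(\mathcal L_v)$. Averaging over $a$ with Theorem A.1 completes the induction. At the root, the factor is $e^{-(B+1)\epsilon/2}\ge e^{-B\epsilon}\ge(1-\epsilon)^B$. $\square$

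*Proof of the sensitivity claim.* In the run on $\mathcal L$, let $P_v$ be the set of indices of the points pivotal for the lottery at $v$, and let $h(v)$ be the height of $v$. The data $\mathcal L_v$ depend only on the tables of the proper ancestors of $v$, and so are independent of $\pi_v$. Theorem A.1 therefore gives $\mathbf E|P_v|\le k_{h(v)}$.

Fix $\pi$ and $i$. By definition, $d_{\mathrm{DT}}(A_\pi(\mathcal L),A_\pi(\mathcal L^{(i)}))$ is the sum of $2(2^{h(v)+1}-1)$ over the nodes $v$ at which the two trees differ while agreeing at all proper ancestors. At such a node, the two runs use the same table and receive the same data, except possibly for the $i$th point. Since they return different symbols, $i\in P_v$.

Summing over $i$, and noting that $2^{B-h}$ nodes have height $h$, we obtain
$$\mathbf E_\pi\sum_{i=1}^n d_{\mathrm{DT}}\big(A_\pi(\mathcal L),A_\pi(\mathcal L^{(i)})\big)\le\sum_v2^{h(v)+2}\,\mathbf E|P_v|\le2^{B+2}\sum_{h=0}^Bk_h\le\frac{16\cdot2^B(B\ln|\Omega|+\ln|\mathcal Y|)}{\epsilon}.$$
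Dividing by $n$ finishes the proof. $\square$

## C MISSING PROOFS OF SECTION 6

Consider data in which every point has the same input $x$. Trees that predict differently at $x$ are at distance at least $1$. Hence every algorithm $A$ satisfies
$$d_{\mathrm{EM}}\big(A(\mathcal L),A(\mathcal L^{(i)})\big)\ge\Pr[A(\mathcal L)(x)=y_i]-\Pr[A(\mathcal L^{(i)})(x)=y_i].\tag{4}$$

First suppose that $A$ places a most frequent label at each leaf, and that two labels each occur $n/2$ times. All points reach the same leaf. The first probability in (4) averages to $1/2$ over $i$. The second is zero, because $y_i$ is in the minority in $\mathcal L^{(i)}$. The average sensitivity is therefore at least $1/2$ for every even $n$.

*Proof of Proposition 6.1.* Fix $m=700^\mu$ labels. Draw $n$ from the Poisson distribution with mean $\mu m$, and draw $y_1,\dots,y_n$ independently and uniformly from these labels. The $m$ label counts are then independent Poisson variables with mean $\mu$. Each equals $4\mu$ with probability
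$$e^{-\mu}\frac{\mu^{4\mu}}{(4\mu)!}\ge(256e)^{-\mu}\ge\frac1m.$$
Since $\mathrm{opt}_B(\mathcal L)$ is the largest count, its expectation is at least $(1-1/e)\,4\mu>5\mu/2$.

Now sum (4) over $i$ and take the expectation over $\mathcal L$. The first terms add up to the expected total score, which is at least $5\mu/4$. Given $n$, the label $y_i$ is independent of $\mathcal L^{(i)}$, so the second terms add up to $\mathbf E[n]/m=\mu$. Hence some $\mathcal L$, necessarily nonempty, satisfies $\sum_i d_{\mathrm{EM}}(A(\mathcal L),A(\mathcal L^{(i)}))\ge\mu/4$. $\square$
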